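\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\bbz}{\mathbb{Z}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\| #1\|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{MI}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
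\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Szeg\H{o} Limit Theorems for the Symbolic Correlation Integral]
{Szeg\H{o} Limit Theorems for the Symbolic Correlation Integral and the R\'enyi Entropies of Long Ordinal Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what the symbolic correlation integral $S^d$ of a stationary Gaussian time series measures when the pattern order $d$ tends to infinity. For every spectral density, $d^{-1}\log(d!\,S^d)$ converges to an explicit functional of that density, and the analogous statement holds for the R\'enyi permutation entropies of all positive orders. For $S^d$ the limit is finite if and only if the density is bounded and has an integrable logarithm. Under long-range dependence with Hurst parameter $H$ we find $S^d=(d!)^{H-3/2}e^{O(d)}$. For a class containing all invertible Gaussian ARMA processes we prove the exact asymptotics $S^d\sim Ce^{\Lambda d}(\log d)^{-\kappa}/d!$ with all three constants explicit. The corresponding expansion of the Shannon permutation entropy contains the prediction error in its linear term and the interpolation error in a term of order $\log\log d$.
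\end{abstract}
\maketitle

\section{Background and Introduction}

The ordinal pattern of $d$ consecutive observations is the vector of their ranks. If a stationary time series produces the pattern $\pi$ with probability $p_\pi$, then
\[
S^d=\sum_\pi p_\pi^2
\]
is the probability that two independent copies of the series show the same pattern. \citet{Cab19} introduced this \emph{symbolic correlation integral} (SCI) as a version of the correlation integral of \citet{GP83} which needs no distance threshold. Its negative logarithm is the R\'enyi-2 variant of the permutation entropy of \citet{BP02}.

For fixed $d$, the estimation of $S^d$ is well developed. \citet{Wei22} treated independent observations. \citet{SSR24} proved a central limit theorem under short-range dependence and used it to tell MA, AR and ARCH models apart. They also point out that the pattern distribution is unknown for most models. Even for Gaussian series, the closed formulas of \citet{BS07} concern $d\le4$. It is therefore unclear which feature of a stochastic model the SCI measures.

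For deterministic systems, questions of this kind are answered by letting $d\to\infty$. The permutation entropy of a piecewise monotone interval map grows at the rate of the Kolmogorov--Sinai entropy \citep{BKP02}. See \citet{GK22} for R\'enyi entropies and \citet{MS26} for generic continuous maps. \citet{AKK05} proved a corresponding statement for stochastic sources which are first quantized to finitely many values. Without quantization, the entropy of a noisy series typically grows faster than linearly. \citet{ADT21} classify processes by the growth of the number of admissible patterns, but all models just named fall into the same class as white noise.

Our goal is an asymptotic theory of long patterns for stochastic time series. For Gaussian series it runs parallel to Szeg\H{o}'s two theorems on Toeplitz determinants. Theorem~\ref{thm:first} gives the linear term of every R\'enyi permutation entropy, for an arbitrary spectral density. Theorem~\ref{thm:long} shows that under long-range dependence the leading term of $\log S^d$ reveals the Hurst parameter, while the leading term of the Shannon entropy does not. Our main result, Theorem~\ref{thm:strong}, determines the entropies of order $q\in[1,\infty)$ up to an error $o(1)$ when the spectral density is positive and analytic. For the Gaussian AR(1) process with coefficient $\phi$, for instance, it gives
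\begin{equation}\label{eq:ar}
S^d\sim\frac{C(\phi)}{d!\,(1-\phi^2)^{d}\,(\log d)^{2\phi^2/(1-\phi^2)^2}}\qquad(d\to\infty).
\end{equation}
To our knowledge, not even the exponential factor was known for any dependent ARMA process. All our results concern the population quantities and not their estimators.

The closest earlier work lies outside the literature on ordinal patterns. For independent samples, \citet{Haj74} and \citet{GLR76} showed that ranks retain the Kullback--Leibler information to first order. Proposition~\ref{prop:shannon} is a time series version of this principle. \citet{HNW14} analyzed the rank likelihood of independent samples from a Gaussian copula under local alternatives. For Mallows-type sums over permutations, \citet{Muk16} found the exponential rate, and a Fredholm determinant describes the constant factor \citep{Pal24,Tri26}. Here the corresponding determinant diverges, which produces the power of $\log d$ in \eqref{eq:ar}. The same divergence causes the $\log\log$ centering of Shapiro--Wilk-type statistics \citep{dWV72}. Our way of integrating over a cone by means of independent exponential variables follows an idea of \citet{BH10}.

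Section~\ref{sec:def} fixes the notation. Section~\ref{sec:shannon} deals with the Shannon entropy of general ergodic series. The first-order limit theorems are proved in Section~\ref{sec:first} and the exact asymptotics in Section~\ref{sec:strong}. Section~\ref{sec:app} applies the results to AR, MA and ARCH models. The proofs of two lemmas are given in Appendices~\ref{app:cone} and~\ref{app:ranks}.

\section{Mathematical Definitions}\label{sec:def}

Throughout, $(X_t)_{t\in\bbz}$ is a stationary real-valued time series with a continuous marginal distribution function $F_X$ and almost surely no ties. We write $X=(X_1,\dots,X_d)'$, denote its rank vector by $\Pi(X)\in S_d$, and put $p_\pi=\bbp(\Pi(X)=\pi)$. The letters $c,C$ stand for positive constants which do not depend on $d$.

\begin{definition}
For $q\in(0,\infty)\setminus\{1\}$, the \emph{R\'enyi-$q$ permutation entropy} and its \emph{deficit} are
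\[
R_q(d)=\frac1{1-q}\log\sum_{\pi\in S_d}p_\pi^q,\qquad \Delta_q(d)=\log d!-R_q(d).
\]
The cases $q=1$ (Shannon entropy) and $q=\infty$ are defined by continuity. In particular, $S^d=e^{\Delta_2(d)}/d!$.
\end{definition}

Let $D_q(\mu\|\nu)=(q-1)^{-1}\log\int(d\mu)^q(d\nu)^{1-q}$ be the R\'enyi divergence, extended in the same way. It is nondecreasing in $q$, and it cannot increase when one Markov kernel is applied to both arguments. The deficit is the divergence of $(p_\pi)$ from the uniform distribution. Hence, for every continuous distribution $\mu$ on $\bbr$,
\begin{equation}\label{eq:dp}
\Delta_q(d)\le D_q(\bbp_X\|\mu^{\otimes d}).
\end{equation}

For an even integrable function $h$ on the circle $[-\pi,\pi]$, let $\av h=(2\pi)^{-1}\int h(\omega)\,d\omega$ and $\hat h_k=\av{he^{-ik\omega}}$. Let $\Sigma_d(h)=(\hat h_{s-t})_{s,t\le d}$. A centered series has \emph{spectral density} $f$ if $\Cov(X)=\Sigma:=\Sigma_d(f)$ for all $d$. We use the two theorems of Szeg\H{o} \citep{GS58}. For $h\ge0$,
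\begin{equation}\label{eq:sz1}
d^{-1}\log\det\Sigma_d(h)\to\av{\log h}\in[-\infty,\infty).
\end{equation}
If $h$ is positive and real-analytic on the circle, then
\begin{equation}\label{eq:sz2}
\log\det\Sigma_d(h)=d\av{\log h}+\cE(h)+o(1),\qquad \cE(h):=\sum_{k\ge1}k\,\big|\widehat{(\log h)}_k\big|^2 .
\end{equation}

\begin{definition}
For $s>0$ let $r_q(s)=D_q(N(0,s)\|N(0,1))$, and let $r_q(0)=\infty$. Thus
\[
r_q(s)=-\frac12\log s-\frac{\log(q-(q-1)s)}{2(q-1)}
\]
if $q-(q-1)s>0$, and $r_q(s)=\infty$ otherwise. Moreover $r_1(s)=(s-1-\log s)/2$, while $r_\infty(s)$ equals $-\frac12\log s$ for $s\le1$ and $\infty$ for $s>1$. We define
\[
\Lambda_q(f)=\inf_{\tau>0}\av{r_q(\tau f)}\in[0,\infty].
\]
\end{definition}

For example, $2\Lambda_1(f)=\log\av f-\av{\log f}$ and $2\Lambda_\infty(f)=\log\norm f_\infty-\av{\log f}$. For $q\le1$, $\Lambda_q(f)$ is finite exactly when $\log f$ is integrable. For $q>1$ it is finite exactly when, in addition, $f$ is essentially bounded.

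Patterns are invariant under strictly increasing transformations. Our results on Gaussian series therefore hold for all such transformations of them as well.

\section{Permutation Entropy and Serial Dependence}\label{sec:shannon}

We start with a counting argument. Partition $\bbr$ into intervals. For a random vector $Y$, let $V_t$ be the label of the interval containing $Y_t$, and let $n_v=\#\{t\le d:V_t=v\}$. Given $V=(V_1,\dots,V_d)$, at most $\prod_vn_v!$ patterns are possible. Writing $\Ent$ for the Shannon entropy, we get
\begin{equation}\label{eq:count}
\Ent(\Pi(Y))\le\Ent(V)+\bbe\log\prod\nolimits_vn_v!\,.
\end{equation}

\begin{proposition}\label{prop:shannon}
If $(X_t)_{t\in\bbz}$ is ergodic, then $\Delta_1(d)/d$ converges to the mutual information $\MI(X_0;X_{-1},X_{-2},\dots)\in[0,\infty]$.
\end{proposition}

\begin{proof}
Take for $\mu$ in \eqref{eq:dp} the marginal distribution. The chain rule gives $\Delta_1(d)\le\sum_{k<d}\MI(X_0;X_{-1},\dots,X_{-k})$, which proves the upper bound.

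For the lower bound let $V_t=\lceil2^kF_X(X_t)\rceil$. By the ergodic theorem, Stirling's formula and bounded convergence, $d^{-1}\bbe\log(d!/\prod n_v!)\to\log2^k=\Ent(V_0)$. Now \eqref{eq:count} yields
\[
\liminf_{d\to\infty}\Delta_1(d)/d\ge\Ent(V_0)-\Ent(V_0\mid V_{-1},V_{-2},\dots)=\MI(V_0;V_{-1},V_{-2},\dots).
\]
As $k\to\infty$, the $\sigma$-fields generated by the $V_t$ increase to those generated by the $X_t$, up to null sets. So the right-hand side increases to the asserted limit.
\end{proof}

A Gaussian series with spectral density $f$ is ergodic. By the Kolmogorov--Szeg\H{o} prediction formula, the limit in Proposition~\ref{prop:shannon} is then $\Lambda_1(f)$.

\section{Limit Theorems for Long Patterns}\label{sec:first}

\begin{theorem}\label{thm:first}
Let $(X_t)_{t\in\bbz}$ be Gaussian with spectral density $f$. Then, for every $q\in(0,\infty]$,
\[
\lim_{d\to\infty}\frac{\log d!-R_q(d)}{d}=\Lambda_q(f).
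\]
\end{theorem}

For $q>1$ we use a change of measure. Put $q'=q/(q-1)$, and let $Y$ be another random vector, with pattern distribution $(\tilde p_\pi)$. Jensen's inequality gives $\log\sum p_\pi^q\ge\sum\tilde p_\pi\log(p_\pi^q/\tilde p_\pi)$. Since $D_1(\tilde p\|p)\le D_1(\bbp_Y\|\bbp_X)$, it follows that
\begin{equation}\label{eq:tilt}
\Delta_q(d)\ge\log d!-\Ent(\Pi(Y))-q'D_1(\bbp_Y\|\bbp_X).
\end{equation}
For $q<1$ we use a special case of \citet[Theorem~6.2]{Lie90}. If $n$ is a centered Gaussian density on $\bbr^d$, then the supremum of $\int n(y)^q\prod_tg_t(y_t)^{1-q}dy$ over probability densities $g_1,\dots,g_d$ equals the supremum over centered Gaussian densities.

\begin{proof}[Proof of Theorem~\ref{thm:first}]
The case $q=1$ was settled in Section~\ref{sec:shannon}.

\emph{Upper bound.} Let $\av{r_q(\tau f)}<\infty$, and take $\mu=N(0,1/\tau)$ in \eqref{eq:dp}. Diagonalizing $\Sigma$ gives
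\begin{equation}\label{eq:Dq}
D_q(\bbp_X\|\mu^{\otimes d})=-\frac12\log\det\Sigma_d(\tau f)-\frac{\log\det\Sigma_d(q-(q-1)\tau f)}{2(q-1)},
\end{equation}
where the last term is absent for $q=\infty$. By \eqref{eq:sz1}, this is $d\av{r_q(\tau f)}+o(d)$.

\emph{Lower bound for $1<q<\infty$.} Since $\Delta_q\ge\Delta_1$, we may assume that $\log f$ is integrable. Let $w$ be even and bounded away from $0$ and $\infty$, and let $Y$ come from the Gaussian series with spectral density $fw$. With $v(\omega)=(e^{it\omega})_{t\le d}$ and $k_d=f\,v^*\Sigma^{-1}v/d$ we have
\[
d^{-1}\tr\big(\Sigma^{-1}\Sigma_d(fw)\big)=\av{wk_d},\qquad\av{k_d}=1.
\]
The Cauchy--Schwarz inequality gives $k_d\ge f/(v^*\Sigma v/d)$, a familiar bound for Christoffel functions. The denominator is a Fej\'er mean of $f$ and converges to $f>0$ almost everywhere. Hence $\av{(1-k_d)_+}\to0$, and so $k_d\to1$ in $L^1$. Together with \eqref{eq:sz1} this shows $D_1(\bbp_Y\|\bbp_X)/d\to\frac12\av{w-1-\log w}$. By \eqref{eq:tilt} and Proposition~\ref{prop:shannon},
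\[
\liminf\Delta_q(d)/d\ge\Xi(w):=\tfrac12\log\av{fw}-\tfrac12\av{\log(fw)}-\tfrac{q'}2\av{w-1-\log w}.
\]

Suppose that $f$ is unbounded. Take $w=1+1_\Omega/\av{1_\Omega}$ with $\Omega=\{f>M\}$. Then $2\Xi(w)\ge\log M-\av{\log f}-q'$, which tends to infinity with $M$.

Suppose now that $M=\norm f_\infty<\infty$. For $\tau<q'/M$ put $w_\tau=1/(q-(q-1)\tau f)$ and $m(\tau)=\av{\tau fw_\tau}$. The function $m$ increases continuously from $0$, and $q\av{w_\tau}=1+(q-1)m(\tau)$. If $m(\tau)=1$ for some $\tau$, then $\Xi(w_\tau)=\av{r_q(\tau f)}\ge\Lambda_q(f)$. Otherwise $m<1$ throughout, and we take
\[
w=w_\tau+\frac{1-m(\tau)}{\tau M}\,\frac{1_\Omega}{\av{1_\Omega}}
\]
with a symmetric set $\Omega\subset\{f>M-\varepsilon\}$ satisfying $0<\av{1_\Omega}\le\varepsilon$. As $\varepsilon\to0$,
\[
\Xi(w)\to\av{r_q(\tau f)}-\tfrac12(1-m(\tau))\Big(\frac{q'}{\tau M}-1\Big).
\]
Letting $\tau\uparrow q'/M$ gives $\sup_w\Xi(w)\ge\Lambda_q(f)$ again.

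\emph{Lower bound for $q=\infty$.} Only $\tau\le q'/\norm f_\infty$ matters in the definition of $\Lambda_q$. Hence $2\Lambda_q\ge2\Lambda_\infty-\log q'-(\log q)/(q-1)$. Use $\Delta_\infty\ge\Delta_q$ and let $q\to\infty$.

\emph{Lower bound for $q<1$.} Fix $\varepsilon,\eta\in(0,1)$, and let $V$ be $X$ rounded to $\varepsilon\bbz^d$. Write $[v]$ for the set of rearrangements of $v$. On $\{V=v\}$ at most $d!/\#[v]$ patterns occur. The subadditivity of $s\mapsto s^q$ and H\"older's inequality therefore give
\[
e^{-(1-q)\Delta_q(d)}\le\bbp(\norm V>d)^q+\sum_{\norm v\le d}\bbp(V=v)^q(\#[v])^{q-1}.
\]
The first term decays faster than exponentially, because $\norm\Sigma\le\sum_{|k|<d}|\hat f_k|=o(d)$. A vector $v\in\varepsilon\bbz^d$ with $\norm v\le d$ has $O(d^{2/3})$ distinct entries. So there are $e^{o(d)}$ classes $[v]$ in the sum. For the same reason, Stirling's formula gives $1/\#[v]\le e^{o(d)}\prod_t\mu(\{v_t\})$, where $\mu$ is the empirical distribution of $v$. The sum is thus at most
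\[
\exp\Big(o(d)-(1-q)\inf_\mu D_q(\bbp_V\|\mu^{\otimes d})\Big).
\]

Add independent $N(0,\eta/(1+\varepsilon))$ noise to all coordinates, under both measures. This does not increase the divergence, and it turns $\mu^{\otimes d}$ into a product density. We have $\norm{y-V}^2\ge\norm{y-X}^2/(1+\varepsilon)-\varepsilon d$ for every $y$. Hence the density of the perturbed $V$ is at most $e^{C\varepsilon d/\eta}$ times that of $N(0,\Sigma_d(f+\eta))$. We apply Lieb's theorem and evaluate the Gaussian integrals with $g_t=N(0,e^{-z_t})$. This gives
\[
\inf_\mu D_q(\bbp_V\|\mu^{\otimes d})\ge\inf_{z\in\bbr^d}\Big[\frac{d\log q+L_d(z)}{2(1-q)}-\frac12\sum_tz_t\Big]-\frac12\log\det\Sigma_d(f+\eta)-\frac{C\varepsilon d}\eta,
\]
where $L_d(z)=\log\det\big(\Id+\frac{1-q}q\operatorname{diag}(e^{z})\Sigma_d(f+\eta)\big)$.

The expansion in principal minors shows that $L_d$ is convex and that it increases when coordinates are appended. By Fischer's inequality it is subadditive under concatenation. Extend $z$ periodically and consider the $d$ windows of length $kd$ which start at $1,\dots,d$. Each lies within $k+1$ periods, and their average is the constant vector with entries $\bar z=d^{-1}\sum z_t$. Therefore $L_{kd}(\bar z,\dots,\bar z)\le(k+1)L_d(z)$. Letting $k\to\infty$ and using \eqref{eq:sz1}, we obtain
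\[
d\log q+L_d(z)\ge d\,\av{\log(q+(1-q)e^{\bar z}(f+\eta))}.
\]
After letting $d\to\infty$ and $\varepsilon\to0$, we have $\liminf\Delta_q(d)/d\ge\Lambda_q(f+\eta)$.

Finally let $\eta\to0$ along a sequence for which almost optimal values of $\tau$ converge in $[0,\infty]$. The function $r_q$ is nonnegative and tends to infinity at $0$ and at $\infty$. Fatou's lemma gives $\liminf\Lambda_q(f+\eta)\ge\Lambda_q(f)$.
\end{proof}

The SCI thus singles out a classical notion of short-range dependence.

\begin{corollary}
For a Gaussian series with spectral density $f$, we have $S^d\le C^d/d!$ for some $C$ if and only if $f$ is essentially bounded and $\log f$ is integrable.
\end{corollary}

Under long-range dependence even the leading term of $\log S^d$ changes. For patterns of fixed order in this setting, see \citet{Bet21}.

\begin{theorem}\label{thm:long}
Let $(X_t)_{t\in\bbz}$ be Gaussian with $c|\omega|^{1-2H}\le f(\omega)\le C|\omega|^{1-2H}$ on $[-\pi,\pi]$, where $\frac12<H<1$. Then
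\[
R_q(d)=\begin{cases}d\log d+O(d),&0<q\le1,\\(\frac32-H)\,d\log d+O(d),&1<q\le\infty.\end{cases}
\]
\end{theorem}

\begin{proof}
The first case follows from Theorem~\ref{thm:first}. For $y=(y_t)$ write $y(\omega)=\sum_ty_te^{it\omega}$. A unit vector $y\in\bbr^d$ has $|y(\omega)|^2\le d$. Splitting $y'\Sigma y=\av{f|y|^2}$ at $|\omega|=1/d$ gives $\norm\Sigma\le Cd^{2H-1}$. By \eqref{eq:dp} with $\mu=N(0,\norm\Sigma)$,
\[
\Delta_\infty(d)\le\tfrac d2\log\norm\Sigma-\tfrac12\log\det\Sigma\le(H-\tfrac12)d\log d+O(d).
\]

For the converse let $1<q<\infty$. Put $b_t=d^{H-1/2}(1-|t|/d)_+$ for $t\in\bbz$, and $Y_t=X_t+b_t$ for $1\le t\le d$. We have $|b(\omega)|\le Cd^{H-1/2}\min(d,1/(d\omega^2))$. By the Cauchy--Schwarz inequality,
\[
2D_1(\bbp_Y\|\bbp_X)=\sup_{y\in\bbr^d}\frac{(\sum_ty_tb_t)^2}{y'\Sigma y}\le\av{|b|^2/f}\le Cd .
\]
Let $V_t=\lfloor Y_t\rfloor$. These variables have bounded variances, so $\Ent(V)\le Cd$. Since $|b_s-b_t|=d^{H-3/2}|s-t|$, Chebyshev's inequality gives
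\[
\bbe n_{V_t}\le\sum_{s\le d}\bbp(|Y_s-Y_t|<1)\le Cd^{3/2-H}.
\]
As $\prod_vn_v!\le\prod_tn_{V_t}$, Jensen's inequality and \eqref{eq:count} yield $\Ent(\Pi(Y))\le(\frac32-H)d\log d+Cd$. The claim follows from \eqref{eq:tilt} and $\Delta_q\le\Delta_\infty$.
\end{proof}

\section{Exact Asymptotics under Short-range Dependence}\label{sec:strong}

In this section and in the appendices we fix $q\in[1,\infty)$ and work under the following assumption. It holds for every causal and invertible Gaussian ARMA process.

\begin{assumption}\label{ass}
The series is Gaussian, and its spectral density $f$ is positive and real-analytic on the circle.
\end{assumption}

On the interval of $\tau>0$ where $q-(q-1)\tau f>0$, the function $\av{\tau f/(q-(q-1)\tau f)}$ increases from $0$ to $\infty$. It equals $1+2\tau\frac d{d\tau}\av{r_q(\tau f)}$. Hence there is exactly one way to rescale the series such that
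\begin{equation}\label{eq:scale}
g:=\frac f{q-(q-1)f}>0\quad\text{and}\quad\av g=1,
\end{equation}
and then $\Lambda_q(f)=\av{r_q(f)}$. Let $a_k$ and $\rho_k$ be the Fourier coefficients of $1/f-1$ and of $g$. For $j\ge0$ put (with $0^0=1$)
\[
\alpha_j=\sum_{k\in\bbz}a_k\rho_k^j,\qquad s_j=\sum_{k\in\bbz}\rho_k^{j+1}.
\]
The $\rho_k^j$ are the Fourier coefficients of the $j$-fold convolution of the probability density $g$. So $s_j>0$, and $\alpha_j$ lies in the range of $1/f-1$. Both $\alpha_j-a_0$ and $s_j-1$ decay exponentially. By Jensen's inequality, $a_0=(\av{1/g}-1)/q$ is positive unless $f$ is constant.

\begin{theorem}\label{thm:strong}
Under Assumption~\ref{ass} and the scaling \eqref{eq:scale}, as $d\to\infty$,
\[
R_q(d)=\log d!-d\,\Lambda_q(f)+\frac{a_0}2\log(2\log d)+\frac{c_q}2+o(1),
\]
where
\begin{align*}
c_q={}&\cE(f)+\frac{\cE(q-(q-1)f)}{q-1}-\log\Gamma(1+a_0)\\
&+\sum_{j\ge0}\bigg[\log\frac{j+1+\alpha_j}{j+1+a_0}+\frac1{q-1}\log\frac{1+(q-1)s_j}q\bigg].
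\end{align*}
For $q=1$, the two terms with denominator $q-1$ are to be read as $0$ and $s_j-1$, respectively. In particular, with the constants belonging to $q=2$,
\[
S^d\sim\frac{e^{d\Lambda_2(f)-c_2/2}}{d!\,(2\log d)^{a_0/2}} .
\]
\end{theorem}

The proof has three parts. We evaluate individual pattern probabilities with relative error $o(1)$ in terms of a vector $\beta$ of serial rank statistics. We then couple $\beta$ with a Gaussian vector. The remaining Gaussian integral factorizes in the Hermite basis.

Put $\ell=\log\log d$. We call a quantity \emph{small} if it is $O((\log d)^{-c})$ for some $c>0$, and \emph{negligible} if this holds for every $c>0$. An event is \emph{typical} if its complement has negligible probability. A small quantity stays small when multiplied by a power of $\ell$.

Let $\gamma$ be the standard normal law, with density $\varphi$ and distribution function $\Phi$. Put $u_i=\Phi^{-1}(i/d)$, and define the normal scores $m\in\bbr^d$ by $m_j=d\int_{u_{j-1}}^{u_j}u\,d\gamma(u)$. For $1\le i<d$ let
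\[
i^*=\min(i,d-i),\qquad\chi_i=\Big(1_{\{j>i\}}-\frac{d-i}d\Big)_{j\le d},\qquad\lambda_i=\chi_i'm=d\varphi(u_i).
\]
Further let $\chi_0=d^{-1/2}(1,\dots,1)'$ and $\lambda_0=1$. Let $F$ be the matrix with columns $\chi_i/\lambda_i$, $0\le i<d$. For $i\ge1$ we have $\norm{\chi_i}^2=i(d-i)/d\le i^*$ and $\lambda_i\asymp i^*\sqrt{\log(d/i^*)}$. A comparison of sum and integral gives the Hilbert--Schmidt norm
\begin{equation}\label{eq:HS}
\norm F_\HS^2=1+\int_{1/d}^{1-1/d}\frac{p(1-p)\,dp}{\varphi(\Phi^{-1}(p))^2}+o(1)=1+\log(2\log d)+\gamma_0+o(1),
\end{equation}
where $\gamma_0$ is Euler's constant. For the value of the integral see \citet[Remark~2]{BF20}.

\begin{lemma}\label{lem:cone}
Let $\theta_0>1$, and let $B$ be a symmetric $d\times d$ matrix with $c\,\Id\le\Id+\theta B\le C\,\Id$ for $\theta\in[0,\theta_0]$. Put $\beta=F'Bm$ and
\[
\cJ(\theta)=\int_{y_1<\dots<y_d}e^{-y'(\Id+\theta B)y/2}\,dy,\qquad M_\theta=\operatorname{diag}(0,1,\dots,1)+F'(\Id+\theta B)F .
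\]
The following holds uniformly on $[0,\theta_0]$.
\begin{enumerate}
\item[(a)] If $\norm\beta\le\ell^3$ and $\max_{i\ge1}|\beta_i|$ is small, then $\log\cJ(\theta)$ is the sum of an affine function of $\theta$, a small error, and
\[
\Psi(\theta)=-\tfrac12\log\det M_\theta+\tfrac12\theta^2\beta'M_\theta^{-1}\beta .
\]
\item[(b)] If $L\ge\log d$, $|\beta_0|\le L$ and $\lambda_i|\beta_i|\le L\sqrt{i^*}$ for $i\ge1$, then $\log\cJ$ is affine up to an error $O(L^C)$.
\end{enumerate}
\end{lemma}

This is proved in Appendix~\ref{app:cone}. To apply it, let $A=\Sigma^{-1}-\Id$. The spectrum of $A$ lies in the range of $1/f-1$, and $1+q(1/f-1)=1/g>0$. Hence the bounds required in Lemma~\ref{lem:cone} hold for $A$ with some $\theta_0>q$. For $\pi\in S_d$, let $A_\pi$ be the matrix whose entry in position $(\pi_s,\pi_t)$ is $A_{st}$. From now on,
\begin{equation}\label{eq:random}
x\sim N\big(0,(\Id+qA)^{-1}\big),\qquad B=A_{\Pi(x)},\qquad\beta=F'Bm .
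\end{equation}

We embed $\bbr^d$ isometrically in $L^2(\gamma)$ by identifying $y$ with the function which equals $\sqrt d\,y_j$ on $(u_{j-1},u_j]$. Let $(H_j)_{j\ge0}$ be the orthonormal Hermite polynomials. Let $\cA$, $\cV$ and $\cC$ be the operators which are diagonal in this basis, with respective eigenvalues
\[
\alpha_j,\qquad v_j=\frac1{\max(j,1)},\qquad\kappa_j=\frac{s_j(j+1+q\alpha_j)^2}{q^2(j+1)}-\frac{j+1+q\alpha_j}{q^2}.
\]
The operator $\cA-a_0\Id$ is of trace class. Since $\kappa_j=a_0/q+O(1/j)$, the operator $\cC-(a_0/q)\Id$ is Hilbert--Schmidt.

\begin{lemma}\label{lem:ranks}
Let $f$ be nonconstant. For large $d$ there is a deterministic orthogonal projection $P$ of $L^2(\gamma)$ onto a subspace of $\bbr^d$ containing $\chi_0$, and a coupling of $x$ with a centered Gaussian vector $\tilde\beta$, such that the following holds with $T=PF$.
\begin{enumerate}
\item[(a)] $\norm{F-T}_\HS$ is small, and $\cV_d:=TT^*\to\cV$ in Hilbert--Schmidt norm.
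\item[(b)] $\Cov(\tilde\beta)=T^*\cC_dT$, where $\cC_d-\cC\to0$ in trace norm.
\item[(c)] On a typical event, $\norm\beta\le\ell^3$, and $\norm{P(B-\cA)P}$, $\norm{\beta-\tilde\beta}$ and $\max_{i\ge1}|\beta_i|$ are small.
\item[(d)] With probability $1-O(d^{-2})$, the hypothesis of Lemma~\ref{lem:cone}(b) holds with $L=(\log d)^C$.
\end{enumerate}
\end{lemma}

This is proved in Appendix~\ref{app:ranks}.

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
For constant $f$ all terms except $\log d!$ vanish, so let $f$ be nonconstant.

\emph{Step 1: an exact identity.} Let $\psi_\pi(\theta)=\log(\cJ(\theta)/\cJ(0))$, formed with the matrix $A_\pi$. Then
\[
p_\pi=\frac{e^{\psi_\pi(1)}}{d!\sqrt{\det\Sigma}},\qquad\bbp(\Pi(x)=\pi)=\frac{\sqrt{\det(\Id+qA)}}{d!}\,e^{\psi_\pi(q)}.
\]
For a smooth function $\psi$ put
\[
G[\psi]=\begin{cases}\psi(q)-q\psi(1)+(q-1)\psi(0),&q>1,\\\psi'(1)-\psi(1)+\psi(0),&q=1.\end{cases}
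\]
This functional vanishes on affine functions and is nonnegative on convex ones. The function $\psi_\pi$ is a logarithmic Laplace transform, so it is convex. Let $G=G[\psi_{\Pi(x)}]\ge0$. The two formulas above give
\begin{equation}\label{eq:exact}
\Delta_q(d)=D_q(\bbp_X\|\gamma^{\otimes d})-W_d,\qquad W_d=\begin{cases}-(q-1)^{-1}\log\bbe e^{-G},&q>1,\\\bbe G,&q=1.\end{cases}
\end{equation}
For $q=1$ we have used that $\psi_\pi'(1)=\bbe(-x'Ax/2\mid\Pi(x)=\pi)$. By \eqref{eq:Dq} and \eqref{eq:sz2},
\[
D_q(\bbp_X\|\gamma^{\otimes d})=d\Lambda_q(f)-\frac{\cE(f)}2-\frac{\cE(q-(q-1)f)}{2(q-1)}+o(1).
\]
This includes $q=1$, where the divergence is $-\frac12\log\det\Sigma$. It remains to expand $W_d$.

\emph{Step 2: reduction to a Gaussian vector.} Define $\tilde\Psi$ like $\Psi$, but with $\tilde\beta$ and the deterministic matrix
\[
\tilde M_\theta=\operatorname{diag}(0,1,\dots,1)+T^*(\Id+\theta\cA)T .
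\]
The first column of $F$, and of $T$, is a unit vector orthogonal to the other columns. Hence $M_\theta,\tilde M_\theta\ge c\,\Id$. Since $e^{\tilde\Psi(\theta)}$ is proportional to $\int\exp(-\theta\tilde\beta'z-z'\tilde M_\theta z/2)\,dz$, the function $\tilde\Psi$ is convex. Thus $\tilde G:=G[\tilde\Psi]\ge0$.

By \eqref{eq:HS} and Lemma~\ref{lem:ranks}, $M_\theta-\tilde M_\theta$ is small in trace norm on a typical event, and then $\Psi-\tilde\Psi$ is small. On this event Lemma~\ref{lem:cone}(a) shows that $\psi_{\Pi(x)}-\tilde\Psi$ is affine up to a small error, say $\eta$.

For $q>1$ it follows that $G-\tilde G$ is small on this event. Both $e^{-G}$ and $e^{-\tilde G}$ are at most $1$, so
\begin{equation}\label{eq:reduce}
\bbe e^{-G}=(1+o(1))\,\bbe e^{-\tilde G}+\text{a negligible term}.
\end{equation}

For $q=1$ we have $|\tilde\Psi''|\le\ell^C$ on the same event. By convexity, $\psi_{\Pi(x)}'(1)$ lies between the two difference quotients with step $\sqrt\eta$. So $G-\tilde G$ is small again. To control the complement of the event, note that $G\le(\log d)^C$ with probability $1-O(d^{-2})$, by convexity and Lemmas~\ref{lem:cone}(b) and~\ref{lem:ranks}(d). Moreover $G\le Cd$ always, because rescaling $y$ shows $|\psi_\pi|\le Cd$ on $[0,\theta_0]$. Finally $\bbe\tilde G^2\le\ell^C$. Therefore $\bbe G=\bbe\tilde G+o(1)$.

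\emph{Step 3: the Gaussian computation.} Let $P_0$ be the projection onto the constants, and put $\cB_\theta=\Id+\theta\cA-P_0$. Then $\tilde M_\theta=\Id+T^*\cB_\theta T$. Consequently
\[
\delta_\theta:=\log\det\tilde M_\theta=\log\det(\Id+\cV_d\cB_\theta),\qquad U_\theta:=T\tilde M_\theta^{-1}T^*=(\Id+\cV_d\cB_\theta)^{-1}\cV_d .
\]
Integrating over $\tilde\beta$, we find
\begin{align*}
-2\log\bbe e^{-\tilde G}&=q\delta_1-\delta_q-(q-1)\delta_0+\log\det\big(\Id+\cC_d(q^2U_q-qU_1)\big)&&(q>1),\\
2\,\bbe\tilde G&=\delta_1-\delta_0-\tr(\cA U_1)+\tr\big(\cC_d(U_1-U_1\cA U_1)\big)&&(q=1).
\end{align*}

The limit $\Id+\cV\cB_\theta$ is invertible, with eigenvalues $v_j(j+1+\theta\alpha_j)$. Hence $U_\theta$ converges in Hilbert--Schmidt norm to the diagonal operator with eigenvalues $1/(j+1+\theta\alpha_j)$. It follows that $U_\theta-\cV_d=-\cV_d\cB_\theta U_\theta$ converges in trace norm. Every term above therefore has the form $\log\det(\Id+b\cV_d+K_d)$ or $\tr(b\cV_d+K_d)$, with a constant $b$ and with $K_d$ convergent in trace norm. The constant is $1+\theta a_0$ for $\delta_\theta$, it is $(q-1)a_0$ for the other determinant, and it is $a_0$ for both traces.

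The regularized determinant $\det(\Id+K)e^{-\tr K}$ extends continuously to Hilbert--Schmidt operators \citep[Chapter~9]{Sim05}. So each term, minus $b\tr\cV_d$, converges. Its limit is the sum over $j$ of the corresponding scalar expression in the eigenvalues, minus $bv_j$. We insert the eigenvalues and use the identity
\[
1+\kappa_j\Big(\frac{q^2}{j+1+q\alpha_j}-\frac q{j+1+\alpha_j}\Big)=\frac{j+1+q\alpha_j}{j+1+\alpha_j}\cdot\frac{1+(q-1)s_j}q
\]
for $q>1$, and the identity
\[
-\frac{\alpha_j}{j+1+\alpha_j}+\frac{\kappa_j(j+1)}{(j+1+\alpha_j)^2}=s_j-1
\]
for $q=1$. This shows that $-2(q-1)^{-1}\log\bbe e^{-\tilde G}$, respectively $2\bbe\tilde G$, equals
\begin{equation}\label{eq:W}
a_0\tr\cV_d+\sum_{j\ge0}\bigg[\log\Big(1+\frac{\alpha_j}{j+1}\Big)-a_0v_j+\frac1{q-1}\log\frac{1+(q-1)s_j}q\bigg]+o(1).
\end{equation}

By \eqref{eq:HS} and Lemma~\ref{lem:ranks}(a), $\tr\cV_d=1+\log(2\log d)+\gamma_0+o(1)$. In particular $\bbe e^{-\tilde G}$ is of the order of a power of $\log d$, so the negligible term in \eqref{eq:reduce} does not matter. Thus \eqref{eq:W} is an expansion of $2W_d$. Finally, $\sum_{j<n}v_j=1+\log n+\gamma_0+o(1)$ and $\prod_{j<n}(1+a_0/(j+1))\sim n^{a_0}/\Gamma(1+a_0)$. Hence
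\[
\sum_{j\ge0}\Big[\log\Big(1+\frac{a_0}{j+1}\Big)-a_0v_j\Big]=-a_0(1+\gamma_0)-\log\Gamma(1+a_0).
\]
Substituting this into \eqref{eq:W} and \eqref{eq:exact} completes the proof.
\end{proof}

\section{Applications}\label{sec:app}

We first spell out the Shannon case. Let $\sigma^2=\Var(X_0)$. Let $\sigma^2_{\mathrm{pred}}=\exp\av{\log f}$ be the mean squared error of predicting $X_0$ from the past. Let $\sigma^2_{\mathrm{int}}=1/\av{1/f}$ be the mean squared error of interpolating $X_0$ from all other values. For $q=1$ the scaling \eqref{eq:scale} means $\sigma^2=1$, and Theorem~\ref{thm:strong} takes the following form.

\begin{corollary}
Under Assumption~\ref{ass}, the permutation entropy satisfies
\[
R_1(d)=\log d!-d\log\frac\sigma{\sigma_{\mathrm{pred}}}+\frac12\Big(\frac{\sigma^2}{\sigma_{\mathrm{int}}^2}-1\Big)\log(2\log d)+\frac{c_1}2+o(1).
\]
\end{corollary}

Next we take $q=2$ and consider three of the models simulated by \citet{SSR24}, all with standard normal innovations $\epsilon_t$.

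For the AR(1) process $X_t=\phi X_{t-1}+\epsilon_t$ with $|\phi|<1$, the scaling \eqref{eq:scale} is
\[
\frac1{f(\omega)}=\frac{1+\phi^2}{(1-\phi^2)^2}\,|1-\phi e^{i\omega}|^2 .
\]
Then $g$ is the spectral density of the unit-variance AR(1) process with coefficient $2\phi/(1+\phi^2)$. We obtain $\Lambda_2=-\av{\log f}+\frac12\av{\log g}=-\log(1-\phi^2)$ and $a_0=4\phi^2/(1-\phi^2)^2$. This proves \eqref{eq:ar}. For $\phi=0.5$ it reads $S^d\sim C(4/3)^d(\log d)^{-8/9}/d!$.

For an MA(1) process with lag-one autocorrelation $|\varrho|<\frac12$, the scaling is $f=\tau(1+2\varrho\cos\omega)$ with $\tau=3/(2+\sqrt{1+12\varrho^2})$. Hence
\[
e^{-2\Lambda_2}=\frac{\tau(3-\tau)(1+\sqrt{1-4\varrho^2})}4,\qquad a_0=\frac1{\tau\sqrt{1-4\varrho^2}}-1 .
\]
For $X_t=0.5\epsilon_{t-1}+\epsilon_t$ this gives $e^{\Lambda_2}\approx1.188$ and $a_0/2\approx0.530$.

The ARCH(1) process $X_t=(1+bX_{t-1}^2)^{1/2}\epsilon_t$, $0<b<1$, behaves differently. If $X_{t-1}>0$ and $\epsilon_t>b^{-1/2}$, then $X_t>X_{t-1}$. So the increasing pattern has probability at least $\frac12\Phi(-b^{-1/2})^{d-1}$, and $R_2(d)=O(d)$, as for a piecewise monotone map. On the other hand, the mutual information in Proposition~\ref{prop:shannon} is at most $\frac12\log\Var(X_0)<\infty$.

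In summary, the normalized entropy $R_2(d)/\log d!$ tends to $1$ for Gaussian ARMA processes, to $\frac32-H$ for fractional Gaussian noise with $H>\frac12$, and to $0$ for ARCH(1). The normalized Shannon entropy tends to $1$ in all three cases.

\appendix

\section{Gaussian Integrals over the Order Cone}\label{app:cone}

We use two known facts.
\begin{itemize}
\item Independent standard exponential variables $E_1,\dots,E_k$ can be coupled with independent standard normal variables $Z_1,\dots,Z_k$ such that $\max_n|\sum_{i\le n}(E_i-1-Z_i)|\le C(\log k+t)$ with probability at least $1-Ce^{-t}$ \citep{KMT76}.
\item A log-concave random vector $Y$ satisfies $\bbp(\norm Y>t(\bbe\norm Y^2)^{1/2})\le Ce^{-ct}$ with absolute constants \citep{Bor74}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
The estimate for $\lambda_i$ gives
\begin{equation}\label{eq:sum}
\sum_{i\ge1}\sqrt{i^*}/\lambda_i^2\le C/\log d .
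\end{equation}
We first show that $r:=\sum_{i\ge1}\chi_i/\lambda_i-m$ has small norm. For $j\le k=\lfloor d/2\rfloor$, the sum $\sum_{j\le i<k}1/\lambda_i$ is a Riemann sum of the monotone function $(\Phi^{-1})'$. It differs from $u_k-u_j$ by at most $1/\lambda_j$. Also $|u_j-m_j|\le C/\lambda_j$. Thus $|r_j-r_k|\le C/\lambda_j$, and the upper half is symmetric. The entries of $r$ sum to zero, so the claim follows from \eqref{eq:sum}.

Put $Q=\Id+\theta B$. Parametrize the cone by $y=s\chi_0+\sum_{i\ge1}z_i\chi_i$, where $s\in\bbr$ and $z_i=y_{i+1}-y_i>0$. With $v=y-m$ and any $K\ge0$,
\begin{align*}
\tfrac12y'Qy&=-\tfrac12m'Qm+m'Qy+\tfrac12v'Qv,\\
m'Qy&=\theta\beta_0s+\sum_{i\ge1}\mu_iz_i-K(y_d-y_1),\qquad\mu_i:=\lambda_i(1+\theta\beta_i)+K.
\end{align*}
If all $\mu_i$ are positive, we may regard the gaps as random variables $z_i=E_i/\mu_i$. Then, up to an affine function of $\theta$,
\begin{equation}\label{eq:gap}
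\log\cJ(\theta)=-\sum_{i\ge1}\log\mu_i+\log\int_\bbr\bbe\exp\big(-\theta\beta_0s+K(v_d-v_1)-\tfrac12v'Qv\big)\,ds .
\end{equation}
Here $v=F\xi+r$ with $\xi_0=s$ and $\xi_i=\lambda_iE_i/\mu_i-1$. Note that $\norm v\ge|s|$.

(a) Take $K=0$. Define $\tilde\xi_0=s$, $\tilde\xi_i=Z_i-\theta\beta_i$ and $\tilde v=F\tilde\xi$. For $i\ge1$,
\[
\xi_i-\tilde\xi_i=(E_i-1-Z_i)-\frac{\theta\beta_i(E_i-1)}{1+\theta\beta_i}+\frac{\theta^2\beta_i^2}{1+\theta\beta_i}.
\]
We claim that $F$ maps each of these three vectors to a vector of small norm, outside an event of probability $Ce^{-c\ell^8}$. For the third this follows from \eqref{eq:HS} and the hypotheses on $\beta$. The image of the second has mean squared norm at most $C\norm F_\HS^2\max_{i\ge1}\beta_i^2$, and Borell's inequality applies with $t=\ell^8$.

For the first vector, couple separately on each dyadic range $k\le i<2k$ in the lower half $i\le d/2$, with $t=\ell^8+\log k$. Outside an event of probability $Ce^{-\ell^8}$, the partial sums within each range are at most $C\ell^8k^{1/4}$. The vector $\sum_{i\le d/2}(E_i-1-Z_i)\chi_i/\lambda_i$ arises by centering the vector with entries $-\sum_{j\le i\le d/2}(E_i-1-Z_i)/\lambda_i$. Summation by parts on each range bounds the $j$-th entry by $C\ell^8j^{1/4}/\lambda_j$. By \eqref{eq:sum}, the norm is small. The upper half is symmetric, and the claim follows. Hence $\norm{v-\tilde v}$ is small outside the exceptional event.

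With $\tilde v$ in place of $v$, the integral in \eqref{eq:gap} is Gaussian and equals
\[
\sqrt{2\pi}\,\exp\Big(\Psi(\theta)-\frac{\theta^2}2\sum_{i\ge1}\beta_i^2\Big)\ge e^{-C\ell^6}.
\]
In both versions of the integral, the exceptional event and the region $\norm{\tilde v}>\ell^4$ contribute at most $e^{C\ell^6-c\ell^8}$. This holds because $|\beta_0|\le\ell^3$ and $\norm v,\norm{\tilde v}\ge|s|$. Elsewhere $v'Qv-\tilde v'Q\tilde v$ is small. So the logarithms of the two integrals differ by a small amount. Finally, $-\sum\log(1+\theta\beta_i)=-\theta\sum\beta_i+\frac12\theta^2\sum\beta_i^2$ up to a small error, which proves (a).

(b) Take $K=CL^2$ so large that $\theta_0\lambda_i|\beta_i|\le(\lambda_i+K)/2$ for all $i\ge1$. Then $\sum\log\mu_i$ is affine up to $O(\sum\beta_i^2)=O(L^2\ell)$. The exponent in \eqref{eq:gap} is at most $CK^2-cs^2$, which bounds the integral from above. Further, $\Var(\xi_i)\le4$ and $|\bbe\xi_i|\le C(K/\lambda_i+|\beta_i|)$ for $i\ge1$. Hence $\bbe\norm v^2\le L^C$ for $|s|\le1$. Jensen's inequality bounds the integral from below by $\exp(-L^C)$.
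\end{proof}

\section{Ranks and Normal Scores: Auxiliary Results}\label{app:ranks}

Here we use three known facts.
\begin{itemize}
\item Let $\xi_1,\dots,\xi_d$ be jointly Gaussian centered vectors whose joint covariance matrix is at most $p$ times its block diagonal part. Then $\bbe\prod h_t(\xi_t)\le\prod(\bbe h_t(\xi_t)^p)^{1/p}$ for all $h_t\ge0$ \citep[Theorem~1]{CDP15}.
\item The correlation between square-integrable functions of two jointly Gaussian vectors is at most the largest canonical correlation of the vectors (Gebelein's inequality; see \citealp[Chapter~10]{Jan97}).
\item Let $\xi_i$ be independent centered vectors in $\bbr^k$, let $\varepsilon>0$, and put $b=k\varepsilon^{-3}\sum\bbe\norm{\xi_i}^3$. Then $\sum\xi_i$ can be coupled with a centered Gaussian vector of the same covariance such that their distance exceeds $3\varepsilon$ with probability at most $Cb(1+|\log b|)$ (Yurinskii's coupling; see \citealp[Section~10.4]{Pol02}).
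\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:ranks}]
Put
\[
N=\lceil e^{\ell^2}\rceil,\qquad n_0=\lceil\log^2d\rceil,\qquad L=\log^7d,\qquad\delta=(\log d)^{-20}.
\]
Every product $(\log d)^CN^{-c}$ is negligible, while $\sum_{i^*\le N}i^*/\lambda_i^2\le C\ell^2/\log d$ is small. We state estimates for the lower half of the ranks. The upper half is treated by the symmetry $x\mapsto-x$.

\emph{Step 1: passage to a stationary series.} Let $h$ be positive and analytic. The Fourier coefficients of $1/h$ decay exponentially, so the $t$-th column of $\Sigma_d(h)\Sigma_d(1/h)-\Id$ has norm $O(e^{-ct^*})$. The symmetric matrix $\Sigma_d(h)^{-1}-\Sigma_d(1/h)$ therefore has entries $O(e^{-c\max(s^*,t^*)})$. For $q>1$ we have $\Cov(x)=(q\Sigma_d(q-(q-1)f)^{-1}-\Id)/(q-1)$, and for $q=1$ we have $\Cov(x)=\Sigma$. Thus
\begin{equation}\label{eq:toep}
|A_{st}-a_{s-t}|+|\Cov(x_s,x_t)-\rho_{s-t}|\le Ce^{-c\max(s^*,t^*)}.
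\end{equation}

Let $(Z_t)$ be the stationary Gaussian series with spectral density $g$, and put $Y_t=\sum_ka_kZ_{t+k}$. The identity $g\cdot(1+q(1/f-1))=1$ gives
\begin{equation}\label{eq:cov}
\Cov(Y_0,Z_k)=\frac{1_{\{k=0\}}-\rho_k}q,\qquad\Cov(Y_0,Y_k)=\frac{a_k}q-\frac{1_{\{k=0\}}-\rho_k}{q^2}.
\end{equation}
In particular, $Y_0$ is independent of $Z_0\sim\gamma$ and has positive variance.

The covariance matrices of $x$ and $Z$ are bounded below. By \eqref{eq:toep}, the laws of their coordinates with $t^*>n_0$ have total variation distance $O(d^{-3})$. So we can couple them such that, with probability $1-O(d^{-3})$, we have $x_t=Z_t$ and $|(Ax)_t-Y_t|\le d^{-3}$ whenever $t^*>2n_0$. With the same probability, all four variables are $O(\sqrt{\log d})$ for $1\le t\le d$.

\emph{Step 2: empirical bounds.} Let $I,J$ be intervals, and let $\eta_t$ be one of
\[
1_I(Z_t),\qquad Y_t1_I(Z_t),\qquad|Y_t|1_I(Z_t),\qquad1_I(Z_t)1_J(Z_{t+k}).
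\]
The first fact applies, with bounded $p$, to $\xi_t=(Z_t,Y_t)$ and to $\xi_t=(Z_t,Z_{t+k})$, $k\ne0$. It gives $\bbe\exp(s\sum_{t\le d}(\eta_t-\bbe\eta_t))\le\exp(Cs^2d\gamma(I))$ for $|s|\le1$. Consequently, with probability at least $1-2e^{-\tau}$,
\begin{equation}\label{eq:bern}
\Big|\sum_{t\le d}(\eta_t-\bbe\eta_t)\Big|\le C\big(\sqrt{\tau d\gamma(I)}+\tau\big).
\end{equation}
We take $\tau=10\log d$ and a union bound over $|k|\le n_0$ and all intervals with endpoints among the $u_i$. Any other interval differs from one of these by parts of two cells $(u_{i-1},u_i]$, and \eqref{eq:bern} controls each cell. Passing from $(Z,Y)$ to $(x,Ax)$ costs $O(\log^{5/2}d)$. Thus, with probability $1-O(d^{-3})$, the sums formed with $(x,Ax)$ differ from $d\,\bbe\eta_0$ by at most
\begin{equation}\label{eq:unif}
(\log d)^3\sqrt{1+d\gamma(I)}\qquad\text{for all $I$, $J$ and $|k|\le n_0$.}
\end{equation}

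Let $x^\uparrow=(x_{(1)},\dots,x_{(d)})'$ be the ordered sample, and put $w=Bx^\uparrow$ and $e=x^\uparrow-m$. Then $w$ is $Ax$ arranged according to the ranks of $x$, and
\[
\beta=F'(w-Be).
\]
Let $b_j=d\Phi(x_{(j)})-j$, $b_0=0$, and $\nu_i=\#\{t:x_t\le u_i\}$. By \eqref{eq:unif}, an interval containing $n$ of the $x_t$ has $d\gamma(I)\le C(n+\log^6d)$. A second application of \eqref{eq:unif} gives
\begin{equation}\label{eq:mod}
|b_j-b_i|+\Big|\sum_{i<k\le j}w_k\Big|\le L\sqrt{j-i}\quad(0\le i<j\le d),\qquad|\nu_i-i|\le L\sqrt{i^*}.
\end{equation}
Since $|(\Phi^{-1})''(p)|\le C/p^2$ for $p\le3/4$, Taylor's formula yields
\begin{equation}\label{eq:e}
e_j=b_j/\lambda_j+O(L^2/j)\qquad(L^3\le j\le d/2).
\end{equation}
For smaller $j$ we have $e_j=O(\sqrt{\log d})$. Therefore $\norm e\le(\log d)^C$. Moreover,
\begin{equation}\label{eq:beta}
\lambda_i|\beta_i|\le|\chi_i'w|+C\norm{\chi_i}\norm e,
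\end{equation}
where $|\chi_0'w|\le L$ and $|\chi_i'w|\le2L\sqrt{i^*}$ for $i\ge1$. This proves (d).

The extreme ranks need sharper bounds. Apply \eqref{eq:bern} with $\tau=2\ell^2$ to the half-lines $(-\infty,u_i]$ and to the cells with $i\le2N$. On a typical event, all $x_t$ and $Z_t$ with $t^*\le2n_0$ are bounded by $\ell$, so they do not enter these sums. On a typical event we also have $d\Phi(x_{(1)})\ge1/N$. As above we obtain $|b_j|\le C\ell^4\sqrt j$ for $j\le N$. Distinguishing $j\ge\ell^9$ from $j<\ell^9$, we get $|\log\Phi(x_{(j)})-\log\Phi(u_j)|\le C\ell^7/\sqrt j$. In this range $(\log\Phi)'\ge c\sqrt{\log d}$. Hence, on a typical event,
\begin{equation}\label{eq:ext}
|e_j|\le\frac{C\ell^7}{\sqrt{j\log d}},\qquad\Big|\sum_{k\le j}w_k\Big|\le C\ell^4\sqrt j\qquad(j\le N).
\end{equation}
We work on this event from now on.

\emph{Step 3: the projection.} Divide $\{1,\dots,d\}$ into $O(\log^{21}d)$ consecutive blocks. The first and the last block have $N$ elements. Every inner block $I$ has $n_I\asymp\delta j^*$ elements, for $j\in I$. We identify the block $\{i+1,\dots,j\}$ with the interval $(u_i,u_j]$. Let $P$ project onto the span of the orthonormal functions $h_I=1_I/\sqrt{\gamma(I)}$. Then $P\to\Id$ strongly.

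The vector $(\Id-P)\chi_i$ is supported on one block $I$, and its squared norm is at most $\min(n_I,i^*)$. Hence $\norm{F-T}_\HS$ is small. By \eqref{eq:mod} and \eqref{eq:ext}, $|\chi_i'(\Id-P)w|$ is at most $CL\sqrt{\delta i^*}$ for inner blocks and at most $C\ell^4\sqrt{i^*}$ for the outer ones. By \eqref{eq:mod} and \eqref{eq:e}, the oscillation of $e$ on the inner block containing $j\le d/2$ is at most $C(L\sqrt{\delta/j}+L^2/j)$. Together with \eqref{eq:ext}, this shows that
\begin{equation}\label{eq:rest}
\norm{F'(\Id-P)w}\quad\text{and}\quad\norm{(\Id-P)e}\quad\text{are small.}
\end{equation}

For blocks $I,J$ and $\pi=\Pi(x)$ we have
\[
(h_I,Bh_J)=(n_In_J)^{-1/2}\sum_{s,t}A_{st}1_{\{\pi_s\in I\}}1_{\{\pi_t\in J\}} .
\]
By \eqref{eq:mod}, the conditions $\pi_s\in I$ and $x_s\in I$ differ for at most $CL\sqrt{n_I/\delta}$ indices $s$. This is a negligible fraction of $n_I$. As $\norm A\le C$, replacing ranks by values causes a negligible error. By \eqref{eq:toep} and \eqref{eq:unif}, the resulting sum equals $\sum_ka_k\bbe h_I(Z_0)h_J(Z_k)$ up to a negligible error. By Mehler's formula this is $(h_I,\cA h_J)$. So $\norm{P(B-\cA)P}$ is negligible.

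To finish the proof of (a), put $\zeta_u=1_{(u,\infty)}-1+\Phi(u)$. Then
\[
FF^*=P_0+\frac1d\sum_{i\ge1}\frac{\zeta_{u_i}\otimes\zeta_{u_i}}{\varphi(u_i)^2}.
\]
The terms with $i^*>\varepsilon d$ form a Riemann sum. It converges in Hilbert--Schmidt norm to the integral of $\zeta_u\otimes\zeta_u/\varphi(u)$ over $|u|<\Phi^{-1}(1-\varepsilon)$. Since $0\le\chi_i'\chi_j\le\min(i^*,j^*)$, the sum of the other terms has squared Hilbert--Schmidt norm at most
\[
C\sum_{1\le i\le j\le\varepsilon d}\frac{i^2}{\lambda_i^2\lambda_j^2}\le C\sum_{j\le\varepsilon d}\frac1{j\log^2(d/j)}\le\frac C{\log(1/\varepsilon)}.
\]
Hence $FF^*$ converges in that norm. The limit is $\cV$, because $(\zeta_u,H_j)=\varphi(u)H_{j-1}(u)/\sqrt j$ for $j\ge1$. As $\norm{FF^*-TT^*}_\HS$ is small, (a) follows.

\emph{Step 4: linearization.} Let $\cI h$ be the antiderivative of $h$ with $\gamma$-mean zero, so that $\cI H_j=H_{j+1}/\sqrt{j+1}$. Let $i$ be a boundary between two blocks. Then
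\[
\sum_{j\le i}x_{(j)}=iu_i-\sum_t(u_i-x_t)_++O\big(|\nu_i-i|\,|x_{(i)}-u_i|\big),\qquad\sum_{j\le i}m_j=iu_i-d\,\bbe(u_i-Z_0)_+ .
\]
The error term is $O(L^2)$ by \eqref{eq:mod}. Also $\sum_je_j=\sum_tx_t$. Taking differences gives $\sum_{j\in I}e_j=\sum_t\cI1_I(x_t)+O(L^2)$ for every block. Likewise, \eqref{eq:mod} shows that $\sum_{j\le i}w_j$ and $\sum_{j\le\nu_i}w_j$ differ by at most $L^{3/2}(i^*)^{1/4}$. We divide by $\sqrt{n_I}$ and use Step~1. Up to negligible errors,
\begin{equation}\label{eq:lin}
(w,h_I)=\frac1{\sqrt d}\sum_{t\le d}Y_th_I(Z_t),\qquad(e,h_I)=\frac1{\sqrt d}\sum_{t\le d}\cI h_I(Z_t).
\end{equation}

\emph{Step 5: Gaussian coupling.} The summands in \eqref{eq:lin} are centered. They have second moments $O(1)$ and third absolute moments $O(\gamma(I)^{-1/2})$; for $\cI h_I$ this is the Gaussian Poincar\'e inequality in $L^2$ and $L^3$. By Gebelein's inequality, the correlation between functions of $(Z_0,Y_0)$ and of $(Z_k,Y_k)$ is $O(e^{-c|k|})$. In particular, the long-run covariances of $Y_th(Z_t)$ and $\cI h(Z_t)$ are bounded bilinear forms on $L^2(\gamma)$.

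Truncate the series defining $Y_t$ at $|k|\le n_0$. Divide the time axis into runs of length $n_1=\lfloor N^{1/10}\rfloor$, separated by gaps of length $3n_0$. The truncation, the gaps and an incomplete last run contribute a variance $O(n_0/n_1)$ to each sum in \eqref{eq:lin}. This is negligible, so Chebyshev's inequality allows us to discard them.

The values of $Z$ used by different runs are at least $n_0$ apart. As in Step~1, the runs can be made independent outside an event of probability $O(d^{-3})$. The covariance matrix of the resulting vector differs entrywise from the long-run covariance by $O(n_0/n_1)$. The third moments of the contributions of the runs add up to at most $(\log d)^Cn_1^2N^{-1/2}\le N^{-1/4}$. We apply Yurinskii's coupling with $\varepsilon=N^{-1/20}$. We then correct the covariance, using $\norm{K_1^{1/2}-K_2^{1/2}}\le\norm{K_1-K_2}^{1/2}$ for positive semidefinite matrices.

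This yields a centered Gaussian pair $(\tilde w,\tilde e)$ in the range of $P$, whose covariance is the long-run covariance of the sums in \eqref{eq:lin}. On a typical event, $\norm{Pw-\tilde w}+\norm{Pe-\tilde e}$ is negligible.

For an inner block $I$ containing the rank $j$, the function $\cI1_I$ has oscillation at most $Cn_I/\lambda_j$. It is constant outside a half-line of measure at most $Cj^*/d$. Thus $\Var(\cI h_I(Z_0))\le Cn_Ij^*/\lambda_j^2$. Summing over the blocks gives $\bbe\norm{\tilde e}^2\le C\ell$. Also $\bbe\norm{T^*\tilde w}^2\le C\ell$. By Gaussian concentration, $\norm{\tilde e}\le\ell$ and $\norm{T^*\tilde w}\le\ell^2$ on a typical event. There \eqref{eq:rest} gives $\norm e\le2\ell$.

Now define
\[
\tilde\beta=T^*(\tilde w-\cA\tilde e).
\]
By \eqref{eq:rest} and the bounds on $F-T$ and $P(B-\cA)P$, the difference between $\beta=F'(w-Be)$ and $\tilde\beta$ is small. In particular $\norm\beta\le\ell^3$. By \eqref{eq:beta} and \eqref{eq:ext}, $|\beta_i|\le C\ell^4/\sqrt{\log d}$ for $1\le i^*\le N$, and $|\beta_i|\le CL/\sqrt N$ for $i^*>N$. This proves (c).

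\emph{Step 6: the covariance.} Put $\cA_d=a_0\Id+P(\cA-a_0\Id)$. This operator agrees with $P\cA$ on the range of $P$. Hence $\Cov(\tilde\beta)=T^*\cC_dT$, where $(h,\cC_dh)$ is the long-run variance of $Y_th(Z_t)-\cI\cA_dh(Z_t)$. Since $\cA-a_0\Id$ is of trace class and $P\to\Id$ strongly, $\cA_d-\cA\to0$ in trace norm. It remains to check that the operator formed in the same way with $\cA$ is $\cC$.

Both $Y_tH_j(Z_t)$ and $\cI H_j(Z_t)$ lie in the Wiener chaos of order $j+1$. So this operator is diagonal in the Hermite basis. With $c_k=\Cov(Y_0,Z_k)$, Wick's formula gives
\begin{align*}
\bbe\,Y_0H_j(Z_0)\,Y_kH_j(Z_k)&=\Cov(Y_0,Y_k)\rho_k^j+jc_k^2\rho_k^{j-1},\\
\bbe\,Y_0H_j(Z_0)\,\cI H_j(Z_k)&=c_k\rho_k^j,\\
\bbe\,\cI H_j(Z_0)\,\cI H_j(Z_k)&=\rho_k^{j+1}/(j+1).
\end{align*}
We sum over $k$ and use \eqref{eq:cov}. The $j$-th eigenvalue is
\[
\frac{\alpha_j}q+\frac{(j+1)(s_j-1)}{q^2}+\frac{2\alpha_j(s_j-1)}q+\frac{\alpha_j^2s_j}{j+1}=\kappa_j .
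\]
This proves (b).
\end{proof}

\end{document}
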